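# A short convergence proof of the prediction-correction-based ADMM for separable convex programming with quadratic middle blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prediction-correction-based ADMM (PCB-ADMM) of Chang, Liu, Zhao and Li solves finite-dimensional separable convex programs whose middle blocks are unconstrained and quadratic and whose constraint operators are injective. Its original analysis invokes a general convergence theorem for correction step sizes $\alpha\in(0,1)$, and treats $\alpha=1$ separately under an extra invertibility condition. Assuming that a saddle point exists and that the multiplier step-length is one, we give a single self-contained proof of convergence for all $\alpha\in(0,1]$, without the extra condition. The proof uses one contraction inequality, and it does not need to show first that consecutive iterates approach each other. A cluster point is identified as a saddle point by taking the optimality condition of the first block from one iteration and those of the other blocks from the iteration before.

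**Key words.** alternating direction method of multipliers, prediction-correction, symmetric Gauss-Seidel cycle, Fejér monotonicity, convergence analysis.

## 1 Introduction

Many models in semidefinite programming and image processing minimize a sum of convex functions whose variables are coupled only by a linear equation. With $n\ge3$ blocks, such a model reads

$$
\min\ \sum_{i=1}^n\theta_i(x_i)\qquad \text{s.t.}\quad \sum_{i=1}^n\mathcal A_ix_i=c,\quad x_i\in\mathcal X_i,\quad i=1,\dots,n. \tag{1}
$$

Here $\mathcal X_i$ is a closed convex subset of a finite-dimensional Euclidean space $\mathcal E_i$, the map $\mathcal A_i:\mathcal E_i\to\mathbb R^m$ is linear, and $c\in\mathbb R^m$. Each $\theta_i$ is given the value $+\infty$ outside $\mathcal X_i$ and is closed, proper and convex. For a penalty parameter $\sigma>0$, the augmented Lagrangian is

$$
\mathcal L_\sigma(x_1,\dots,x_n,\lambda)=\sum_{i=1}^n\theta_i(x_i)-\Big\langle\lambda,\sum_{i=1}^n\mathcal A_ix_i-c\Big\rangle+\frac\sigma2\Big\|\sum_{i=1}^n\mathcal A_ix_i-c\Big\|^2. \tag{2}
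$$

The direct extension of the alternating direction method of multipliers (ADMM) minimizes (2) once in each block and then updates $\lambda$. It can diverge [2]. One remedy is to correct its output [3, 4], and another is to visit the linear or quadratic blocks twice [5, 6]. The PCB-ADMM of Chang, Liu, Zhao and Li [1] combines the two, in the following setting.

**Assumption 1**

1. *For $2\le i\le n-1$, $\theta_i(x_i)=\frac12\langle x_i,\psi_ix_i\rangle+\langle b_i,x_i\rangle$ with $\psi_i$ self-adjoint and positive semidefinite.*
2. *For $2\le i\le n-1$, $\mathcal X_i=\mathcal E_i$.*
3. *For $1\le i\le n$, $\mathcal A_i^*\mathcal A_i$ is invertible, that is, $\mathcal A_i$ is injective.*

The main result of [1] is that, in this setting and given a saddle point, PCB-ADMM converges for every correction step size $\alpha\in(0,1)$ [1, Theorem 1], and for $\alpha=1$ if $\mathcal A_2$ is invertible [1, Theorem 2]. The first part is proved by constructing four block operators $\mathcal Q,\mathcal M,\mathcal H,\mathcal G(\alpha)$, checking that $\mathcal Q+\mathcal Q^*$, $\mathcal H$ and $\mathcal G(\alpha)$ are positive definite, and applying a theorem of He and Yuan [4]. Since $\mathcal G(1)$ is singular, the second part needs another definiteness lemma and a separate argument for the increments of $x_2$.

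For $\alpha=1$ there is a second known route, which does not need $\mathcal A_2$ to be invertible. By the Schur complement or symmetric Gauss-Seidel decomposition of Li, Sun and Toh [6, 7], the method is a two-block semi-proximal ADMM, so the theorem of Fazel, Pong, Sun and Tseng [8, Theorem B.1] applies; see also [9]. That theorem controls the increments through an additional monotonicity inequality between consecutive iterates and an additional term in the Lyapunov function. Alternatively, the two-block method can be reordered cyclically [10] and treated as a degenerate proximal point method [11], which involves a seminorm and a continuity property of the resolvent. The relaxations in [10, 11] act at a different place in the cycle from the correction of PCB-ADMM, so these results do not directly cover $\alpha<1$.

In this paper we prove both parts of the result of [1] by one argument. Much of the work in [1, 8] goes into showing that the prediction is close to the iterate *from which* it was computed; the need for such an estimate in the usual limit argument is discussed in [12, Section 2]. We observe that it is enough for the prediction to be close to the iterate *that follows* it. This is automatic at $\alpha=1$, and for all $\alpha\in(0,1]$ it comes from the identity for the squared norm of a convex combination. Consequently we need no block matrices, no two-block reformulation, no monotonicity inequality between consecutive iterates and no distinction of cases. Only elementary facts about convex functions are quoted.

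Section 2 recalls the algorithm and derives its optimality conditions. Section 3 proves convergence and records the origin of each ingredient. Section 4 concludes.

## 2 Prediction-Correction-based ADMM

### 2.1 Notations

We write $x_{(h:l)}=(x_h,\dots,x_l)$, $v=(x_{(2:n)},\lambda)$ and $w=(x_1,v)$. Empty lists are omitted and empty sums are zero. For a self-adjoint positive semidefinite $\mathcal P$, we put $\|y\|_{\mathcal P}^2=\langle y,\mathcal Py\rangle$.

The set $\mathcal W^*$ of saddle points of the Lagrangian of (1) consists of the points $w^*=(x_1^*,v^*)$ with

$$
\mathcal A_i^*\lambda^*\in\partial\theta_i(x_i^*)\quad(1\le i\le n),\qquad \sum_{i=1}^n\mathcal A_ix_i^*=c. \tag{3}
$$

This is the variational inequality [1, (10)] written block by block. Let $\mathcal V^*$ be the set of the corresponding $v^*$. We assume $\mathcal W^*\ne\emptyset$. In [1] this is inferred from the solvability of (1), which in general requires a constraint qualification. Assuming it loses nothing, because convergence to a point of $\mathcal V^*$ is impossible otherwise.

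On $\mathcal E=\mathcal E_2\times\dots\times\mathcal E_n\times\mathbb R^m$ we define the linear maps

$$
T_jv=\sum_{i=j+1}^n\mathcal A_ix_i,\qquad 1\le j\le n. \tag{4}
$$

In particular, $T_n=0$.

We use the following standard facts about a closed proper convex function $\theta$ [13, Sections 23, 24 and 27]. Its subdifferential is monotone and has a closed graph. If $q$ is a strongly convex quadratic function, then $\theta+q$ has a unique minimizer $x$, characterized by $-\nabla q(x)\in\partial\theta(x)$.

### 2.2 Prediction-Correction-based ADMM

We state the method with multiplier step-length $\tau=1$, the value fixed in [1, Remark 1] for the convergence analysis.

**Algorithm 1 (PCB-ADMM [1])**

**Step 0.** Fix $\sigma>0$, $\alpha\in(0,1]$ and $v^0\in\mathcal X_2\times\dots\times\mathcal X_n\times\mathbb R^m$. For $k=0,1,\dots$, perform Steps 1 and 2.

**Step 1. (Prediction)**

$$
\begin{cases}
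\widetilde x_1^k=\arg\min_{x_1}\mathcal L_\sigma(x_1,x^k_{(2:n)},\lambda^k),\\[2pt]
\widehat x_j^k=\arg\min_{x_j}\mathcal L_\sigma(\widetilde x_1^k,\widehat x^k_{(2:j-1)},x_j,x^k_{(j+1:n)},\lambda^k),& j=2,\dots,n-1,\\[2pt]
\widetilde x_j^k=\arg\min_{x_j}\mathcal L_\sigma(\widetilde x_1^k,\widehat x^k_{(2:j-1)},x_j,\widetilde x^k_{(j+1:n)},\lambda^k),& j=n,\dots,2,\\[2pt]
\widehat\lambda^k=\lambda^k-\sigma\big(\sum_{i=1}^n\mathcal A_i\widetilde x_i^k-c\big).
\end{cases} \tag{5}
$$

**Step 2. (Correction)** With $\bar v^k=(\widetilde x^k_{(2:n)},\widehat\lambda^k)$, set

$$
x_1^{k+1}=\widetilde x_1^k,\qquad v^{k+1}=(1-\alpha)v^k+\alpha\bar v^k. \tag{6}
$$

**Remark 1** Every subproblem has a unique solution, since the $\mathcal A_i$ are injective. Dividing all $\theta_i$ and all multipliers by $\sigma$ preserves Assumption 1, the system (3) and the primal iterates, and turns the penalty parameter into $1$. *We therefore take $\sigma=1$ in the definitions and lemmas below.*

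Put

$$
r^k=\mathcal A_1\widetilde x_1^k+T_1v^k-c, \tag{7}
$$

and, for $2\le j\le n-1$,

$$
d_j^k=T_j(v^k-\bar v^k),\qquad \mathcal P_j=\mathcal A_j(\psi_j+\mathcal A_j^*\mathcal A_j)^{-1}\mathcal A_j^*. \tag{8}
$$

The operator $\psi_j+\mathcal A_j^*\mathcal A_j$ is positive definite, so $\mathcal P_j$ is well defined, self-adjoint and positive semidefinite.

**Lemma 1** *Under Assumption 1, for every $k\ge0$,*

$$
\mathcal A_1^*(\lambda^k-r^k)\in\partial\theta_1(\widetilde x_1^k), \tag{9}
$$

$$
\mathcal A_i^*\Big(\widehat\lambda^k+\sum_{j=2}^{i-1}\mathcal P_jd_j^k\Big)\in\partial\theta_i(\widetilde x_i^k),\qquad 2\le i\le n. \tag{10}
$$

*Proof.* A subproblem for block $i$ in (5) has the optimality condition

$$
\mathcal A_i^*\Big(\lambda^k+c-\sum_{l=1}^n\mathcal A_lx_l\Big)\in\partial\theta_i(x_i), \tag{11}
$$

where the other blocks take the values prescribed in (5). For $i=1$ this is (9).

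Let $2\le j\le n-1$ and $h=\lambda^k+c-\mathcal A_1\widetilde x_1^k-\sum_{l=2}^{j-1}\mathcal A_l\widehat x_l^k$. For the two visits to block $j$, condition (11) reads

$$
\begin{aligned}
(\psi_j+\mathcal A_j^*\mathcal A_j)\widehat x_j^k&=\mathcal A_j^*(h-T_jv^k)-b_j,\\
(\psi_j+\mathcal A_j^*\mathcal A_j)\widetilde x_j^k&=\mathcal A_j^*(h-T_j\bar v^k)-b_j.
\end{aligned}
$$

Subtraction gives $\mathcal A_j(\widetilde x_j^k-\widehat x_j^k)=\mathcal P_jd_j^k$. In the subproblem that defines $\widetilde x_i^k$ for $i\ge2$, the bracket in (11) equals $\widehat\lambda^k+\sum_{j=2}^{i-1}\mathcal A_j(\widetilde x_j^k-\widehat x_j^k)$. This proves (10). □

## 3 Convergence analysis

Distances in $\mathcal E$ will be measured by the nonnegative quadratic form

$$
\|v\|_{\mathcal H}^2=\|\lambda\|^2+\|T_1v\|^2+\sum_{j=2}^{n-1}\|T_jv\|_{\mathcal P_j}^2. \tag{12}
$$

**Lemma 2** *Under Assumption 1, the form (12) is positive definite.*

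*Proof.* Suppose $\|v\|_{\mathcal H}=0$. Then $\lambda=0$ and $T_1v=0$. By (8) and $T_n=0$, also $\mathcal A_j^*T_jv=0$ for $2\le j\le n$. The two terms in $T_{j-1}v=\mathcal A_jx_j+T_jv$ are therefore orthogonal. Repeated use of the Pythagorean theorem gives $0=\|T_1v\|^2=\sum_{j=2}^n\|\mathcal A_jx_j\|^2$, and injectivity gives $v=0$. □

**Lemma 3** *Let Assumption 1 hold, and let $\alpha\in(0,1]$ and $w^*\in\mathcal W^*$. For every $k\ge0$,*

$$
\|v^{k+1}-v^*\|_{\mathcal H}^2\le\|v^k-v^*\|_{\mathcal H}^2-\alpha\Big(\|r^k\|^2+\sum_{j=2}^{n-1}\|d_j^k\|_{\mathcal P_j}^2+\|v^{k+1}-\bar v^k\|_{\mathcal H}^2\Big). \tag{13}
$$

*Proof.* Fix $k$ and write

$$
a=\mathcal A_1(\widetilde x_1^k-x_1^*),\qquad \mu=\lambda^k-\lambda^*,\qquad \bar\mu=\widehat\lambda^k-\lambda^*,
$$

$$
t_j=T_j(v^k-v^*),\qquad \bar t_j=T_j(\bar v^k-v^*).
$$

Since $c=\mathcal A_1x_1^*+T_1v^*$, the definitions of $r^k$, $\widehat\lambda^k$ and $d_j^k$ give

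$$
t_1=r^k-a,\qquad \bar\mu+\bar t_1=\mu-a,\qquad d_j^k+\bar t_j=t_j. \tag{14}
$$

Apply the monotonicity of $\partial\theta_1$ to (9) and (3), and expand using (14):

$$
0\le2\langle\mu-r^k,a\rangle=\|\mu\|^2-\|\mu-a\|^2+\|t_1\|^2-\|r^k\|^2. \tag{15}
$$

Do the same with (10) and (3), add over $i$, and exchange the two sums:

$$
\begin{aligned}
0&\le2\sum_{i=2}^n\Big\langle\bar\mu+\sum_{j=2}^{i-1}\mathcal P_jd_j^k,\ \mathcal A_i(\widetilde x_i^k-x_i^*)\Big\rangle\\
&=2\langle\bar\mu,\bar t_1\rangle+2\sum_{j=2}^{n-1}\langle\mathcal P_jd_j^k,\bar t_j\rangle\\
&=\|\mu-a\|^2-\|\bar\mu\|^2-\|\bar t_1\|^2+\sum_{j=2}^{n-1}\Big(\|t_j\|_{\mathcal P_j}^2-\|\bar t_j\|_{\mathcal P_j}^2-\|d_j^k\|_{\mathcal P_j}^2\Big).
\end{aligned} \tag{16}
$$

In the sum of (15) and (16) the term $\|\mu-a\|^2$ cancels. By (12), what remains is

$$
\|\bar v^k-v^*\|_{\mathcal H}^2\le\|v^k-v^*\|_{\mathcal H}^2-\|r^k\|^2-\sum_{j=2}^{n-1}\|d_j^k\|_{\mathcal P_j}^2. \tag{17}
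$$

The convex combination (6) satisfies

$$
\|v^{k+1}-v^*\|_{\mathcal H}^2=(1-\alpha)\|v^k-v^*\|_{\mathcal H}^2+\alpha\|\bar v^k-v^*\|_{\mathcal H}^2-\alpha(1-\alpha)\|v^k-\bar v^k\|_{\mathcal H}^2, \tag{18}
$$

and

$$
(1-\alpha)\|v^k-\bar v^k\|_{\mathcal H}^2\ge(1-\alpha)^2\|v^k-\bar v^k\|_{\mathcal H}^2=\|v^{k+1}-\bar v^k\|_{\mathcal H}^2. \tag{19}
$$

Inserting (17) and (19) into (18) gives (13). □

**Theorem 1** *Suppose that Assumption 1 holds and $\mathcal W^*\neq\emptyset$. For every $\sigma>0$, every $\alpha\in(0,1]$ and every starting point, the sequence $w^k=(x_1^k,v^k)$ of Algorithm 1 converges to a point of $\mathcal W^*$. In particular, $\{v^k\}$ converges to a point of $\mathcal V^*$.*

*Proof.* By Remark 1 we may take $\sigma=1$. Lemmas 2 and 3 show that $\{v^k\}$ is bounded and that the bracket in (13) is summable over $k$. Since $\|\mathcal P_jy\|^2\le\|\mathcal P_j\|\,\|y\|_{\mathcal P_j}^2$, it follows that

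$$
r^k\to0,\qquad \mathcal P_jd_j^k\to0\quad(2\le j\le n-1),\qquad v^k-\bar v^{k-1}\to0. \tag{20}
$$

Choose an infinite set $K$ of positive integers along which $v^k$ tends to a point $v^\infty=(x^\infty_{(2:n)},\lambda^\infty)$. By (7),

$$
\widetilde x_1^k=(\mathcal A_1^*\mathcal A_1)^{-1}\mathcal A_1^*(r^k+c-T_1v^k), \tag{21}
$$

so $\widetilde x_1^k$ has a limit $x_1^\infty$ along $K$. The graph of $\partial\theta_1$ is closed, so (7) and (9) **at iteration $k$**, with $k\in K$, give in the limit

$$
\sum_{i=1}^n\mathcal A_ix_i^\infty=c,\qquad \mathcal A_1^*\lambda^\infty\in\partial\theta_1(x_1^\infty).
$$

By (20), the preceding predictions $\bar v^{k-1}=(\widetilde x^{k-1}_{(2:n)},\widehat\lambda^{k-1})$ also tend to $v^\infty$ along $K$. In the same way, (10) **at iteration $k-1$** gives

$$
\mathcal A_i^*\lambda^\infty\in\partial\theta_i(x_i^\infty),\qquad 2\le i\le n.
$$

Thus $w^\infty=(x_1^\infty,v^\infty)$ satisfies (3).

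Now take $w^*=w^\infty$ in Lemma 3. The sequence $\|v^k-v^\infty\|_{\mathcal H}$ is nonincreasing and tends to zero along $K$. Hence the whole sequence $v^k$ tends to $v^\infty$, and (21) gives $x_1^{k+1}=\widetilde x_1^k\to x_1^\infty$. □

Theorem 1 contains Theorems 1 and 2 of [1]. The remarks below are not needed for its proof.

**Remark 2** A single iteration would not suffice in the limit argument. Take three scalar blocks with $\mathcal A_i=1$, $c=0$, $\mathcal X_1=\mathcal X_2=\mathbb R$, $\mathcal X_3=\{0\}$, $\theta_1=0$, $\theta_2(x)=x^2/2$ and $\theta_3(0)=0$. With $\sigma=\alpha=1$ and $v^0=(1,0,0)$, one finds $\widetilde x_1^0=-1$ and $v^1=(\frac12,0,\frac12)$. The bracket in (13) vanishes for $k=0$, yet neither $v^0$ nor $v^1$ belongs to $\mathcal V^*=\{0\}$.

**Remark 3** The same proof allows step sizes $\alpha_k\in[\varepsilon,1]$ that vary with $k$, for a fixed $\varepsilon>0$. Inequality (13) then holds with $\alpha_k$ in place of $\alpha$, and its bracket is still summable.

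**Remark 4** Several ingredients are known, although all have been proved above.

- The operators $\mathcal P_j$, the elimination of $\widehat x_j^k$ and the form (12) occur in [1]. They express the symmetric Gauss-Seidel idea of [5, 6, 7].
- Inequality (17) is the case $\alpha=1$ of [1, Lemma 5], which comes from [4]. Its two-block counterpart is [9, Proposition 4.1, (20)] with $\tau=1$.
- Identity (18) and the last paragraph of the proof of Theorem 1 are standard for Krasnosel'skiĭ-Mann iterations and Fejér monotone sequences [14, Chapter 5].
- For $\alpha=1$, pairing the first block with the other blocks of the preceding iteration corresponds to the cyclic reordering in [10, 11].

Our contribution is the observation that (17) needs no strengthening. We keep the original order for the contraction, where the metric is definite, and shift the index only when passing to the limit. Inequality (19) makes this shift valid for all $\alpha\in(0,1]$ at once. Together with the direct computation (15)–(16), this removes the operators $\mathcal Q$, $\mathcal M$, $\mathcal G(\alpha)$ and $\mathcal G_0$ of [1], the associated definiteness arguments, and the appeal to a convergence theorem from [4], [8] or [11].

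## 4 Conclusion

Under Assumption 1 and the existence of a saddle point, PCB-ADMM with $\tau=1$ converges for every correction step size in $(0,1]$. The proof consists of one contraction inequality and one passage to the limit that draws on two consecutive iterations. The unit step size requires neither a separate argument nor the invertibility of $\mathcal A_2$.
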